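# Logarithmic growth of the start-up error in distributed recursive identification of high-order MISO systems with independent Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The start-up of the distributed recursive least squares estimator of Steentjes, Lazar and Van den Hof is analyzed for a fixed number $m\ge2$ of finite impulse response modules of equal, growing order $\nu$. The tuning is constant, the noise is white and Gaussian, and the regressors are independent standard Gaussian vectors, as obtained from white Gaussian inputs with non-overlapping data windows. Over any horizon proportional to $\nu$, the mean square error is shown to follow an explicit Volterra equation. For a fixed initial covariance matrix $cI$, and nonzero noise or initial error, the error has a peak of order $\nu^{1/(2m)}$ near sample $\nu$. Unlike central least squares, the estimator does not recover from this peak in linear time: after $\tau\nu$ samples, for any fixed $\tau>1$, the error is asymptotic to an explicit multiple of $\log\nu$. Taking $c$ of order $1/\nu$ keeps the error bounded.

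## 1. Introduction

Identification in a dynamic network can often be reduced to multiple-input-single-output (MISO) problems (Van den Hof et al., 2013). For MISO systems with finite impulse response (FIR) modules, Steentjes et al. (2018) proposed a distributed version of the recursive least squares estimator (LSE). Each module keeps its own parameters and covariance matrix, and all modules use the same scalar prediction error. Their analysis concerns a fixed model and a number of samples that tends to infinity.

A recursive estimator also has to be started, usually from a covariance matrix $cI$ with $c$ large. For the central LSE this is harmless once there are enough data. Its error peaks when the number of samples equals the number of parameters, but later estimates solve a regularized batch problem and do not depend on the route taken. The distributed estimator is not defined by a batch problem, and each module absorbs the past prediction errors of the others. It is therefore natural to ask whether it recovers from its start-up.

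Related work falls into two classes. The first concerns error peaks. The peak of the central LSE is described by Hastie et al. (2022), and the initialization of its recursive form by Moustakides (1997). Closest to our question, Hellkvist et al. (2020, 2021, 2023) showed that the distributed solver CoCoA has a large error when the size of a data batch is close to the number of *local* parameters. Hou et al. (2026) report start-up overshoots in simulations of a block-diagonal recursive LSE with a different covariance update.

The second class concerns exact learning curves in high dimension. Paquette et al. (2021) derived a Volterra equation for stochastic gradient descent, and Collins-Woodfin et al. (2024) treated adaptive scalar step sizes through quadratic forms of resolvents. We borrow this use of resolvents, and the method of characteristics of Marchenko and Pastur (1967). These results do not cover the estimator considered here, whose gain is a random matrix that is correlated with the error and becomes ill-conditioned.

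In this work, we derive the learning curve of the distributed estimator for $m\ge2$ modules of equal order $\nu$, with independent standard Gaussian regressors and constant tuning. The approximation is uniform enough to keep $c$ fixed as $\nu\to\infty$. It shows that the error then grows as $\log\nu$ after $\tau\nu$ samples for *every* fixed $\tau>1$, far beyond the local threshold, and it yields the exact constant. To our knowledge, neither the learning curve nor this lasting effect has been obtained before.

## 2. Preliminaries and problem formulation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the $L^p$ norm of a random variable by $\|\cdot\|_p$. We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, where $C$ depends only on the fixed quantities in Assumption 2.1, and on $p$ where present. We write $f\asymp g$ if $f\lesssim g\lesssim f$. The order $\nu$ is taken sufficiently large, and contours are positively oriented.

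### 2.1 Concepts from Gaussian analysis

The following known facts will be used. In (G1) and (G2), $X$ is a standard Gaussian vector.

**(G1)** If $f$ is smooth with a polynomially bounded gradient and $p\ge1$, then $\|f(X)-\mathrm Ef(X)\|_p\le C_p\big\|\,\|\nabla f(X)\|\,\big\|_p$ (Pisier, 1986). In particular, $\|X^\top AX-\operatorname{tr}A\|_p\lesssim\|A\|_F$.

**(G2)** If $0\ne A\succeq0$, then $\Pr(X^\top AX\le\frac12\operatorname{tr}A)\le\exp(-\operatorname{tr}A/(16\|A\|))$ (Laurent and Massart, 2000, Lemma 1).

**(G3)** Let $X\in\mathbb R^{k\times\nu}$ have independent standard Gaussian entries, with $j:=k-\nu\ge4$. The reciprocal of each diagonal entry of $(X^\top X)^{-1}$ is chi-squared with $j+1$ degrees of freedom, and $\mathrm E(X^\top X)^{-1}=I/(j-1)$ (Muirhead, 1982). Moreover, by Halko et al. (2011, Proposition 10.4),
$$\Pr\big(\|(X^\top X)^{-1}\|\ge e^2s^2k/(j+1)^2\big)\le s^{-(j+1)},\qquad s\ge1 .$$

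### 2.2 Prediction error set-up and distributed estimator

Consider the MISO system
$$y(k)=\sum_{i=1}^m\varphi_i^\top(k)\theta_i^0+v(k),\qquad \varphi_i(k),\ \theta_i^0\in\mathbb R^\nu,$$
with $n:=m\nu$ parameters. The estimator of Steentjes et al. (2018), with their common gain $\alpha$ and constant tuning parameters $\sigma,\gamma>0$, is
$$\begin{aligned}
\hat\theta_i(k+1)&=\hat\theta_i(k)+\alpha(k)\Sigma_i(k)\varphi_i(k+1)\varepsilon(k+1),\\
\Sigma_i^{-1}(k+1)&=\Sigma_i^{-1}(k)+\gamma^{-2}\varphi_i(k+1)\varphi_i^\top(k+1),\qquad \Sigma_i(0)=cI,\\
\varepsilon(k+1)&=y(k+1)-\textstyle\sum_j\varphi_j^\top(k+1)\hat\theta_j(k),\\
\alpha(k)&=\big(\sigma^2+\textstyle\sum_j\varphi_j^\top(k+1)\Sigma_j(k)\varphi_j(k+1)\big)^{-1}.
\end{aligned}\tag{1}$$
Let $\tilde\theta_i:=\hat\theta_i-\theta_i^0$, and let $\tilde\theta$ and $\varphi$ be the stacked vectors. Define
$$\chi:=\frac{\sigma^2}{\gamma^2},\qquad\lambda:=\frac{\gamma^2}{c\nu},\qquad D_i(k):=\frac{\gamma^2}{\nu}\Sigma_i^{-1}(k)=\lambda I+\frac1\nu\sum_{l=1}^k\varphi_i(l)\varphi_i^\top(l).$$

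**Assumption 2.1.** The variables $\varphi_i(k)\sim\mathcal N(0,I)$ and $v(k)\sim\mathcal N(0,\sigma_v^2)$ are mutually independent. The initial error is deterministic, with $\|\tilde\theta(0)\|^2=J_0$. The quantities $m\ge2$, $\sigma,\gamma>0$, $\sigma_v,J_0\ge0$, $\Lambda\ge1$ and a horizon $\bar\tau>1$ are fixed. The scalar $c$ may depend on $\nu$, subject to $(\Lambda\nu)^{-1}\le\lambda\le\Lambda$.

The last condition admits any fixed $c$, any $c$ proportional to $1/\nu$, and all choices in between.

**Remark 2.2.** The assumption on the regressors holds exactly if the FIR modules have independent, unit-variance white Gaussian inputs and (1) processes every $\nu$-th output sample. For overlapping input windows it is only the usual independence approximation of adaptive filtering. That case is not covered by our theorems.

### 2.3 Problem formulation

Define the mean square error in scaled time by
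$$J(k/\nu):=\mathrm E\|\tilde\theta(k)\|^2,$$
with linear interpolation between grid points. We consider two problems. The first is to describe $J$ on $[0,\bar\tau]$ for large $\nu$. The second is to decide whether $J(\tau)$ stays bounded as $\nu\to\infty$, for fixed $c$ and sufficiently large $\tau$.

## 3. Learning curve of the distributed estimator

For $t\in[0,\bar\tau]$, define $r_t,\omega_t,\rho_t>0$ by
$$r_t-\omega_t=t-1+\lambda,\qquad r_t\omega_t=\lambda,\qquad\rho_t:=r_t+\omega_t .$$
Then $r_0=\lambda$, $\omega_0=1$, $\dot r_t=r_t/\rho_t$ and $\dot\omega_t=-\omega_t/\rho_t$. In particular, $\omega_t\le1$ and $r_t\lesssim1$. For small $\lambda$, $\rho_t$ is approximately $|t-1|$.

We also use the logarithmic time $x_t:=\log(r_t/\sqrt\lambda)$. It starts at $-L$, where $L:=\frac12\log(1/\lambda)$, and satisfies
$$r=\sqrt\lambda\,e^{x},\qquad\omega=\sqrt\lambda\,e^{-x},\qquad\rho\asymp\sqrt\lambda\,e^{|x|},\qquad dx=dt/\rho .\tag{2}$$
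The gain enters through
$$b_t:=\frac{1+r_t}{m+\chi r_t},\qquad\beta_t:=\frac{m(1+r_t)}{(m+\chi r_t)^2}.$$
Both are $\asymp1$, Lipschitz in $r_t$, and equal to $1/m+O(r_t)$.

For complex $w$, let $T(w):=w+1-\lambda-\lambda/w$, so that $T(w)-t=(w-r_t)(w+\omega_t)/w$. For $t\le\tau$, define $M=M_{t,\tau}$ by
$$\log M(w):=\int_t^\tau\frac{2b_s\,ds}{T(w)-s}=\int_t^\tau\frac{2b_s\dot r_s\,ds}{w-r_s}-\int_t^\tau\frac{2b_s\dot\omega_s\,ds}{w+\omega_s}.\tag{3}$$
This function is analytic outside $[r_t,r_\tau]\cup[-\omega_t,-\omega_\tau]$, with $M(0)=M(\infty)=1$. Let
$$\langle f\rangle_{t,\tau}:=\frac1{2\pi\mathrm i}\oint f(w)\,\frac{M(w)T'(w)}{T(w)-t}\,dw,$$
where the contour closely encircles $[r_t,r_\tau]$. Taking $T$ as the integration variable and expanding at infinity gives
$$\langle1\rangle_{t,\tau}=1,\qquad\langle(T-t)^{-1}\rangle_{t,\tau}=0.\tag{4}$$
Finally, put
$$F(\tau):=\langle\lambda/w\rangle_{0,\tau},\qquad K(\tau,t):=\langle\rho_t/(w+\omega_t)\rangle_{t,\tau},$$
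and let $S$ be the unique continuous solution of the Volterra equation
$$S(\tau)=\sigma_v^2+J_0F(\tau)+\int_0^\tau K(\tau,t)\,\beta_t\,S(t)\,\frac{dt}{\rho_t}.\tag{5}$$

The following result solves the first problem.

**Theorem 3.1.** *Under Assumption 2.1, for all $\tau\in[0,\bar\tau]$,*
$$|\sigma_v^2+J(\tau)-S(\tau)|\lesssim\nu^{-1/21}\rho_\tau^{-1/m}.$$

The proof uses three deterministic lemmas and one probabilistic proposition. Let
$$\Omega_t:=\{r_t+de^{\mathrm i\psi}:0\le d\le2r_{\bar\tau},\ |\psi|\le\pi/6\}.$$

**Lemma 3.2.** *Let $f$ be analytic near $\Omega_t$, with $|f(w)|\le\rho_t/|w+\omega_t|$ on $\Omega_t$. Then*
$$(\rho_\tau/\rho_t)^{1/m}\,|\langle f\rangle_{t,\tau}|\lesssim\exp\Big(-\tfrac1{2m}\big||x_\tau|-|x_t|\big|\Big).$$

*Proof.* See Appendix A.

Define
$$N(\tau,t):=\exp\Big(-\int_t^\tau2b_s\frac{ds}{\rho_s}\Big),\qquad C_m:=\frac{\Gamma(1/m)\,\Gamma(2-1/m)}{2m\,\Gamma(2/m)\,\Gamma(2-2/m)}.$$

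**Lemma 3.3.** *Let $t\le\tau$.*

*(a) If $x_\tau\le-1$, then $K(\tau,t)=1+O(e^{2x_\tau})$ and $F(\tau)=1-\frac2m(1-\omega_\tau)+O(e^{x_\tau})$.*

*(b) If $x_t\ge1$, then $K(\tau,t)=N(\tau,t)(1+O(e^{-2x_t}))$.*

*(c) If $x_\tau\to\infty$ and $r_\tau\to0$ with $\eta:=r_\tau/\omega_t$ fixed, then $K(\tau,t)$ tends to a limit $K_0(\eta)$. This limit satisfies $\int_0^\infty\eta^{1/m-1}K_0(\eta)\,d\eta=2m^2C_m$.*

*Proof.* See Appendix B.

**Lemma 3.4.** *Let $\|f\|_*:=\max_{t\le\bar\tau}\rho_t^{1/m}|f(t)|$. If continuous functions $f$ and $A$ satisfy $f(\tau)=A(\tau)+\int_0^\tau K(\tau,t)\beta_tf(t)\,dt/\rho_t$, then $\|f\|_*\lesssim(1+|L|)^2\|A\|_*$. Moreover,*
$$\rho_t^{1/m}|S(t)|\lesssim1+\max(x_t,0).\tag{6}$$

*Proof.* See Appendix C.

The error $J$ does not obey a closed recursion, because $\tilde\theta_i$ is correlated with $D_i$. We therefore follow the family of quadratic functions
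$$H(k/\nu,z):=\mathrm E\sum_{i=1}^m\tilde\theta_i^\top(k)D_i(k)\big(D_i(k)+zI\big)^{-1}\tilde\theta_i(k),$$
interpolated linearly in time. They are analytic for $z\notin(-\infty,-\lambda]$. Put
$$z(t,w):=\frac{w\,(T(w)-t)}{1+w},\qquad V(t,w):=H(t,z(t,w)).$$
Then $V(t,r_t)=J(t)$ and $V(0,w)=J_0\lambda/w$.

**Proposition 3.5.** *Let Assumption 2.1 hold and let $\delta:=\nu^{-1/20}$. For $w\in\Omega_t$ and $\nu t$ not an integer,*
$$\partial_tV=(1-2b_t)\frac{J(t)-V}{T(w)-t}+\beta_t\frac{\sigma_v^2+J(t)}{w+\omega_t}+R(t,w),\tag{7}$$
*where $R(t,\cdot)$ is analytic near $\Omega_t$ and $|R(t,w)|\lesssim\delta(1+J(t))/|w+\omega_t|$.*

*Proof.* See Appendix D.

*Proof of Theorem 3.1.* Fix $\tau$ and let $\Psi(t):=\langle V(t,\cdot)\rangle_{t,\tau}$, so that $\Psi(0)=J_0F(\tau)$ and $\Psi(\tau)=J(\tau)$. The contour can be kept fixed under small changes of $t$, and
$$\partial_t\frac{M}{T-t}=(1-2b_t)\frac{M}{(T-t)^2}.$$
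In $\dot\Psi$, this term cancels the term of (7) that contains $V$. The term containing $J(t)/(T-t)$ vanishes by (4). Hence, off the grid,
$$\dot\Psi(t)=K(\tau,t)\beta_t\frac{\sigma_v^2+J(t)}{\rho_t}+\langle R(t,\cdot)\rangle_{t,\tau}.$$
Thus $f:=\sigma_v^2+J-S$ satisfies the equation of Lemma 3.4 with $A(\tau)=\int_0^\tau\langle R(t,\cdot)\rangle_{t,\tau}dt$. Lemma 3.2, (2) and (6) give
$$\|A\|_*\lesssim\delta\|1+J\|_*\lesssim\delta(1+|L|+\|f\|_*).$$
Since $|L|\lesssim\log\nu$, Lemma 3.4 yields $\|f\|_*\lesssim\delta\log^3\nu+\delta\log^2\nu\,\|f\|_*$. For large $\nu$, the last term can be absorbed in the left-hand side. ∎

## 4. Start-up analysis

We now turn to the second problem, beginning with the central estimator for comparison.

### 4.1 Central recursive LSE

The following bound is standard.

**Proposition 4.1.** *Under Assumption 2.1, the central recursive LSE with noise parameter $\sigma$ and $\Sigma(0)=cI$ satisfies*
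$$\mathrm E\|\tilde\theta(k)\|^2\le\frac{n\sigma_v^2+J_0\sigma^2/c}{k-n-1},\qquad k\ge n+4 .$$

*Proof.* With data matrix $\Phi$, noise vector $\mathbf v$ and $\mu:=\sigma^2/c$, the error is $(\Phi^\top\Phi+\mu I)^{-1}(\mu\tilde\theta(0)+\Phi^\top\mathbf v)$. Apply $\mu^2/(\ell+\mu)^2\le\mu/\ell$ and $\ell/(\ell+\mu)^2\le1/\ell$ to the eigenvalues $\ell$ of $\Phi^\top\Phi$, and use (G3). ∎

For fixed $c$ and $\tau>m$, the central error after $\tau\nu$ samples is therefore bounded in $\nu$. It tends to zero in the absence of noise.

### 4.2 Distributed recursive estimator

Define
$$S_*:=\sigma_v^2+\frac{m-1}{m+1}J_0,\qquad Y(r):=r^{-\frac1m}\Big(1+\frac{\chi r}m\Big)^{\frac1m-\frac2\chi}\exp\frac{(m-\chi)\,r}{m(m+\chi r)} .$$
By the reflection formula for the gamma function,
$$C_2=\frac\pi8,\qquad C_m=\frac{(m-1)\cos(\pi/m)}{m(m-2)}\quad(m\ge3).$$

**Theorem 4.2.** *Let Assumption 2.1 hold with $S_*>0$, and let $\nu\to\infty$ and $\lambda\to0$.*

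*(i) For fixed $\tau<1$,*
$$J(\tau)\to S_*(1-\tau)^{-1/m}+\frac{2J_0}{m+1}(1-\tau)-\sigma_v^2 .$$

*(ii) The peak satisfies $\max_{\tau\le\bar\tau}J(\tau)\asymp\lambda^{-1/(2m)}$, and this order is attained at a time $\tau=1+O(\sqrt\lambda)$.*

*(iii) For fixed $\tau\in(1,\bar\tau]$,*
$$\frac{J(\tau)}{\log(1/\lambda)}\to C_m\,S_*\,Y(\tau-1)>0 .$$

*In particular, for fixed $c$ the peak has order $\nu^{1/(2m)}$, and $J(\tau)\sim C_mS_*Y(\tau-1)\log\nu$ for every fixed $\tau>1$.*

*Proof.* By Theorem 3.1, it suffices to analyze $S$. We regard all quantities as functions of logarithmic time, with $x=x_\tau$ and $x'=x_t$. A prime on $\rho$ or $\omega$ denotes evaluation at $x'$.

First let $x\le-1$. By (5), (6) and Lemma 3.3(a),
$$S=\sigma_v^2+J_0\Big(1-\frac2m(1-\omega)\Big)+\frac1m\int_{-L}^xS\,dx'+O(e^x\omega^{-1/m}).$$
Since $\omega=e^{-(x+L)}$, the equation without its error term is solved by $S_*\omega^{-1/m}+2J_0\omega/(m+1)$. Gronwall's inequality then gives
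$$S=S_*\omega^{-1/m}+\frac{2J_0}{m+1}\,\omega+O(e^x\omega^{-1/m}).\tag{8}$$
For fixed $\tau<1$ we have $\omega\to1-\tau$ and $x\to-\infty$, which proves (i). The upper bound in (ii) follows from (6) and (2). The lower bound follows from (8) at a fixed, sufficiently negative $x$.

Now let $x\ge1$. Write $S=\rho^{-1/m}P+Z$, where
$$Z:=\int_1^xN\beta S\,dx',$$
$$P:=\rho^{1/m}(\sigma_v^2+J_0F)+\rho^{1/m}\int_{-L}^1K\beta S\,dx'+\rho^{1/m}\int_1^x(K-N)\beta S\,dx'.$$
We claim that $P$ is bounded, and that
$$P\to2mC_mS_*\quad\text{whenever }x\to\infty\text{ and }r\to0.\tag{9}$$

The first term of $P$ is $O(\rho^{1/(2m)})$, by Lemma 3.2 applied to $F$. Since $N\asymp e^{-2(x-x')/m}$, Lemma 3.3(b) and (6) bound the third term by a multiple of
$$\int_1^xe^{-(x-x')/m}e^{-2x'}(1+x')\,dx'\lesssim e^{-x/m}.$$

In the second term, substitute $\eta=r/\omega'=e^{x+x'}$ to obtain
$$\int_r^{e^{x+1}}\big[(\rho/\rho')^{1/m}K\big]\,\big[\beta\,\rho'^{\,1/m}S\big]\,\frac{d\eta}\eta .$$
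The first bracket is $O(\min(\eta,1/\eta)^{1/(2m)})$ by Lemma 3.2, and the second is bounded by (6). Hence $P$ is bounded. For fixed $\eta$, the limit in (9) forces $x'\to-\infty$ and $\omega'\to0$. The first bracket then tends to $\eta^{1/m}K_0(\eta)$ by Lemma 3.3(c), and the second to $S_*/m$ by (8). Dominated convergence and Lemma 3.3(c) prove (9).

It remains to evaluate $Z$. It vanishes at $x=1$ and satisfies
$$\frac{dZ}{dx}=(\beta-2b)Z+\beta\rho^{-1/m}P .$$
Direct differentiation shows that $r\,dY/dr=(\beta-2b)Y$. Therefore
$$Z=Y(r)\int_1^x\frac{\beta P}{\rho^{1/m}Y}\,dx',\tag{10}$$
where the whole integrand is evaluated at $x'$. The integrand is bounded. Since $r^{1/m}Y(r)\to1$ as $r\to0$, (9) shows that it tends to $2C_mS_*$ at $x'=sL$, for each $s\in(0,1)$. For fixed $\tau>1$ we have $r\to\tau-1$ and $x=L+O(1)$. Dominated convergence gives $Z/L\to2C_mS_*Y(\tau-1)$, while $\rho^{-1/m}P$ remains bounded. As $2L=\log(1/\lambda)$, this proves (iii). ∎

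**Corollary 4.3.** *Let Assumption 2.1 hold with $S_*>0$, and fix $\tau\in(1,\bar\tau]$. Then $J(\tau)$ is bounded as $\nu\to\infty$ if and only if $c\nu$ is bounded. In that case $J$ is bounded uniformly on $[0,\bar\tau]$.*

*Proof.* If $c\nu$ is bounded, then $\lambda\asymp1$, and Theorem 3.1 and (6) apply. Otherwise $\lambda\to0$ along a subsequence, and Theorem 4.2(iii) applies. ∎

**Remark 4.4.** Equation (10) identifies the logarithm as a resonance. Just after the peak, the error inherited from the start-up decays as $r^{-1/m}$. This error re-enters the modules through the shared prediction error, and the free response $Y$ of that loop has the same exponent. Each dyadic scale of $\tau-1$ between $\sqrt\lambda$ and $1$ therefore contributes asymptotically the same amount.

**Remark 4.5.** Suppose that $\hat\theta(0)=0$ and that each module runs its own LSE on $y$, treating the other modules as noise. Applying the proof of Proposition 4.1 to each module bounds the total error by $(m\sigma_v^2+(m-1)J_0)/(\tau-1)+o(1)$, for fixed $c$ and $\tau>1$. Under the assumptions of Theorem 4.2, with $c$ fixed, estimator (1) is thus worse at time $\tau$ than exchanging no predictions at all, once $\nu$ is large enough. Since the growth is logarithmic, the required order can be very large.

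## 5. Example

Consider $m=2$ modules with $\sigma^2=2\gamma^2$. Then $b_t=\frac12$ and $M=(T-t)/(T-\tau)$, so $\langle f\rangle_{t,\tau}=f(r_\tau)$ for analytic $f$. The learning curve (5) reduces to
$$S(\tau)=\sigma_v^2+J_0\,\omega_\tau+\frac12\int_0^\tau\frac{S(t)\,dt}{(1+r_t)(r_\tau+\omega_t)} .$$
Here $K_0(\eta)=1/(1+\eta)$, and the integral in Lemma 3.3(c) equals $\pi=8C_2$. For fixed $c$ and $S_*>0$, the peak has order $\nu^{1/4}$, and
$$J(\tau)\sim\frac\pi8\cdot\frac{\sigma_v^2+J_0/3}{\sqrt{\tau(\tau-1)}}\,\log\nu,\qquad\tau>1 .$$
For instance, take noise-free data and twice as many samples as parameters, so that $\tau=4$. The central error is $O(1/\nu)$, whereas the distributed error is asymptotic to $\pi J_0\log\nu/(48\sqrt3)$.

## 6. Conclusions

We have derived the high-order learning curve of a distributed recursive LSE, for modules of equal order with independent Gaussian regressors and constant tuning. With a fixed initial covariance matrix, the start-up leaves an error of order $\log\nu$ after $\tau\nu$ samples for every $\tau>1$. Scaling that matrix as $1/\nu$ keeps the error bounded over the whole horizon. These results concern growing $\nu$ and do not conflict with convergence as $k\to\infty$ for a fixed model. Overlapping data windows, correlated inputs and unequal orders have not been treated.

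## Appendix A. Proof of Lemma 3.2

Put $\xi:=\rho_t/\rho_\tau$. By (2), it suffices to prove
$$|\langle f\rangle_{t,\tau}|\lesssim\min(1,\xi)^{2/m}(1+|\log\xi|).\tag{A.1}$$
The case $t=\tau$ is immediate, so let $\Delta:=r_\tau-r_t>0$ and $d:=|w-r_t|$. Move the contour to the boundary of the sector $\Omega_t\cap\{d\le2\Delta\}$, with a small indentation around $r_t$. On this contour,
$$|b_s-b_t|\lesssim r_s-r_t\lesssim|w-r_s|,\qquad\frac{|b_s-1/m|\,|\dot\omega_s|}{|w+\omega_s|}\lesssim\dot r_s .$$
At a bounded cost, we may thus replace $b_s$ by $b_t$ in the first integral on the right of (3), and by $1/m$ in the second. This gives
$$|M(w)|\lesssim\Big(\frac d\Delta\Big)^{2b_t}\Big(\frac{|w|+\omega_t}{|w|+\omega_\tau}\Big)^{2/m}.$$
In particular, the indentation can be shrunk to a point. With $s:=r_t+d\asymp|w|$, we obtain
$$|\langle f\rangle_{t,\tau}|\lesssim\rho_t\int_0^{2\Delta}\Big(\frac d\Delta\Big)^{2b_t}\Big(\frac{s+\omega_t}{s+\omega_\tau}\Big)^{2/m}\frac{s^2+\lambda}{s(s+\omega_t)^2}\,\frac{\mathrm dd}d ,$$
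since the outer arc is dominated by the part $\Delta\le d\le2\Delta$. Note also that $(r_\tau/r_t)^{|2b_t-2/m|}\lesssim1$.

The part $d\le r_t$ contributes at most a multiple of
$$\Big(\frac{r_t}{r_\tau}\cdot\frac{\rho_t}{r_t+\omega_\tau}\Big)^{2/m}=\Big(\frac{\rho_t}{r_\tau+\omega_t}\Big)^{2/m}\le\min(1,\xi)^{2/m}.$$
The part $d>r_t$ occurs only if $\Delta\asymp r_\tau$. It contributes at most a multiple of
$$\rho_t\int_{r_t}^{2r_\tau}(s+\omega_t)^{2/m-2}(r_\tau+\lambda/s)^{-2/m}(1+\lambda/s^2)\,ds .$$
Split the last factor and substitute $\lambda/s$ for $s$ in the second piece. The result is at most
$$\rho_tr_\tau^{-2/m}\int_{r_t}^{2r_\tau}(s+\omega_t)^{2/m-2}ds+\rho_t^{2/m-1}\int_{\omega_\tau/2}^{\omega_t}(r_\tau+s)^{-2/m}ds .$$
If $r_\tau\ge\rho_t$, then $\rho_\tau\asymp r_\tau$ and both terms are $O(\xi^{2/m}(1+|\log\xi|))$. If $r_\tau<\rho_t$, then $\xi>\frac12$, the first term is $O(1)$, and the second is $O(1+|\log\xi|)$. This proves (A.1). ∎

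## Appendix B. Proof of Lemma 3.3

Let
$$Q(w):=\frac{M(w)(w^2+\lambda)}{w(w+\omega_t)^2}.$$
Since $\rho_t/(w+\omega_t)=1-(w-r_t)/(w+\omega_t)$, (4) gives $K=1-\frac1{2\pi\mathrm i}\oint Q\,dw$, with the contour around $[r_t,r_\tau]$. As $Q\sim1/w$ at infinity, we also have
$$K=\frac1{2\pi\mathrm i}\oint Q\,dw\quad\text{around }\{0\}\cup[-\omega_t,-\omega_\tau].\tag{B.1}$$
The residue of $Q$ at zero is $\lambda/\omega_t^2$.

**(a)** The circle $|w|=\sqrt\lambda$ encloses zero and $[r_t,r_\tau]$, but not the negative segment. On it, the first integral on the right of (3) is bounded and $|w+\omega_s|\asymp\omega_s$. Treating the second integral as in Appendix A gives $|M|\lesssim(\omega_t/\omega_\tau)^{2/m}\le\omega_t/\omega_\tau$. Hence
$$K=1+\lambda/\omega_t^2+O(\lambda/(\omega_t\omega_\tau))=1+O(e^{2x_\tau}).$$

Next, $\lambda/w=1-T/(w+1)$, so $F=1-\frac1{2\pi\mathrm i}\oint MT'/(w+1)\,dw$ around $[r_0,r_\tau]$. By (3), $\lambda M'(0)=-\int_0^\tau2b_s\,ds$. The residue of the integrand at zero is therefore $-\lambda-\int_0^\tau2b_s\,ds$. The same circle gives
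$$F=1-\lambda-\int_0^\tau2b_s\,ds+O(\sqrt\lambda/\omega_\tau).$$
The claim follows from $b_s=1/m+O(\sqrt\lambda)$ and $\tau=1-\omega_\tau+O(\sqrt\lambda)$.

**(b)** Use the circle $|w|=r_t/2$ in (B.1). Let $M_1$ be the exponential of the first integral on the right of (3). On the circle, $Q=w^{-1}M_1\,(1+O(\omega_t/r_t))$. The function $M_1$ is analytic for $|w|<r_t$, and $M_1(0)=N$. Moreover, $|M_1|\lesssim N$ on the circle, because $|(w-r_s)^{-1}+r_s^{-1}|\le r_t/r_s^2$. Cauchy's formula and $\omega_t/r_t=e^{-2x_t}$ prove the claim.

**(c)** Here $r_t/\omega_t=\lambda/\omega_t^2\to0$ and $\omega_\tau/\omega_t=\lambda/(\eta\omega_t^2)\to0$. The residue at zero in (B.1) is thus negligible. Encircle the negative segment by
$$w=-\omega_t(1+\zeta),\qquad|\zeta|=1-\omega_\tau/(2\omega_t).$$
On this circle, $|w-r_s|\ge r_s$ and $|w+\omega_s|\ge\omega_s/2$. Replacing $b_s$ by $1/m$ in (3) gives
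$$M=\Big(\frac{w-r_t}{w+\omega_\tau}\cdot\frac{w+\omega_t}{w-r_\tau}\Big)^{2/m}e^{O(r_\tau)},$$
with the branch that is positive for $w<-\omega_t$. The two fractions are bounded in modulus by $3+2\eta$ and $1/\eta$, respectively. The term $\lambda$ in the numerator of $Q$ contributes $O(\lambda\omega_t^{-2}\log(\omega_t/\omega_\tau))$, which tends to zero. With $a:=1/m$ and principal branches, bounded convergence yields
$$K_0(\eta)=\frac1{2\pi\mathrm i}\int_{|\zeta|=1}\zeta^{2a-2}(1+\zeta)(1+\zeta+\eta)^{-2a}\,d\zeta .$$
By Fubini's theorem and the beta integrals of Euler and Cauchy,
$$\int_0^\infty\eta^{a-1}K_0(\eta)\,d\eta=\frac{\Gamma(a)^2}{\Gamma(2a)}\cdot\frac1{2\pi\mathrm i}\int_{|\zeta|=1}\zeta^{2a-2}(1+\zeta)^{1-a}d\zeta=\frac{\Gamma(a)^2\,\Gamma(2-a)}{\Gamma(2a)\Gamma(2-2a)\Gamma(1+a)} .$$
This equals $2m^2C_m$. ∎

## Appendix C. Proof of Lemma 3.4

We work in logarithmic time, whose range has length $O(1+|L|)$. All intervals below are intersected with this range. Put $\bar f:=\rho^{1/m}|f|$, $\bar A:=\rho^{1/m}|A|$ and $A_*:=\max\bar A+\int\bar A\,dx$. We show that
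$$\bar f(x)\lesssim A_*(1+\max(x,0)).\tag{C.1}$$

For $x\le-1$, Lemma 3.3(a) gives $|f|\le|A|+(1+Ce^{2x})\int^x\beta|f|\,dx'$. The coefficient $\beta(1+Ce^{2x})$ differs from $1/m$ by a function with bounded integral. Gronwall's inequality and (2) give $\bar f\lesssim A_*$.

For $|x|\le1$, Lemma 3.2 shows that the weighted kernel $(\rho_\tau/\rho_t)^{1/m}K$ is bounded and has a bounded integral over $x'$. Gronwall's inequality on this bounded interval again gives $\bar f\lesssim A_*$.

For $x\ge1$, Lemmas 3.2 and 3.3(b) give $|f|\le CA_*\rho^{-1/m}+Z$, with
$$Z:=\int_1^xN\,(1+Ce^{-2x'})\,\beta|f|\,dx'.$$
Hence
$$\frac{dZ}{dx}\le\Big(-\frac1m+O(r+e^{-2x})\Big)Z+O(A_*\rho^{-1/m}).$$
The function $r+e^{-2x}$ has a bounded integral, so $\rho^{1/m}Z\lesssim A_*x$. This proves (C.1).

The first claim follows from $A_*\lesssim(1+|L|)\|A\|_*$. For $A=\sigma_v^2+J_0F$, Lemma 3.2 gives $\bar A\lesssim\rho^{1/(2m)}$. Then $A_*\lesssim1$ by (2), which proves (6). ∎

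## Appendix D. Proof of Proposition 3.5

We first show that rare events cannot dominate the mean square error.

**Lemma D.1.** *There is a constant $C$ such that $\mathrm E\|\tilde\theta(k)\|^4\le\nu^C$ for $k\le\bar\tau\nu+1$.*

*Proof.* Let $\Sigma:=\operatorname{diag}(\Sigma_1(k),\dots,\Sigma_m(k))$, $g_k:=\|\Sigma\|/\operatorname{tr}\Sigma\le1$ and $U_k:=1+\|\tilde\theta(k)\|^2$. Since $\|\Sigma\|\le c\lesssim1$, we have $\alpha\le\sigma^{-2}\lesssim1/\|\Sigma\|$. By (G2), each conditional $L^p$ norm of $\alpha\operatorname{tr}\Sigma$, given the past, is therefore bounded. From (1),
$$|U_{k+1}-U_k|\le2\alpha|\varepsilon|\,|\tilde\theta^\top\Sigma\varphi|+\alpha\|\Sigma\|\varepsilon^2 .$$
By Hölder's inequality, the right-hand side has conditional $L^4$ norm $O(g_kU_k)$. Thus $U_k^4\exp(-C_1\sum_{l<k}g_l)$ is a supermartingale for some constant $C_1$. The Cauchy–Schwarz inequality gives
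$$(\mathrm EU_k^2)^2\le U_0^4\ \mathrm E\exp\Big(C_1\sum_{l<k}g_l\Big).$$

For $l<\nu$, the largest eigenvalue of $\Sigma_i(l)$ has multiplicity at least $\nu-l$, so $g_l\le1/(\nu-l)$. For $l=\nu+j$ with $j\ge4$, let $X_i$ be the data matrix of module $i$. Adding a positive multiple of $I$ to $X_i^\top X_i$ moves all eigenvalue ratios towards one, so
$$g_l\le\max_i\frac{\|(X_i^\top X_i)^{-1}\|}{\operatorname{tr}(X_i^\top X_i)^{-1}}.$$
By (G3) and convexity, the trace is at least $\nu/\bar X_i$, where $\bar X_i$ is an average of chi-squared variables with $j+1$ degrees of freedom. Jensen's inequality gives $\mathrm Ee^{\bar X_i/4}\le2^{(j+1)/2}$. Combine this with the tail bound in (G3), for a sufficiently large constant $s$. It follows that $g_l\le C_2/(j+1)$, except with probability at most $2me^{-(C_1+1)j}$.

Let $j^*$ be the largest exceptional $j$ within the horizon, or zero if there is none. Then $\sum g_l\le j^*+O(\log\nu)$ and $\mathrm Ee^{C_1j^*}\lesssim1$, which proves the lemma. ∎

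Fix $t$ and $w\in\Omega_t$. Let $k:=\lfloor\nu t\rfloor$ and $z:=z(t,w)$, and drop the subscript $t$. Since $z=(w-r)(w+\omega)/(1+w)$ and $\omega\le1$,
$$|\arg z|\le\pi/3,\qquad|z|\asymp|w-r|\,|w+\omega|.\tag{D.1}$$
With $D_i=D_i(k)$, $G_i:=(D_i+zI)^{-1}$ and $\varphi_i=\varphi_i(k+1)$, define
$$q_i:=\tfrac1\nu\varphi_i^\top D_i^{-1}\varphi_i,\qquad s_i:=\tfrac1\nu\varphi_i^\top G_i\varphi_i,\qquad h_i:=\tfrac1\nu\varphi_i^\top G_iD_i^{-1}\varphi_i .$$
Note that $zh_i=q_i-s_i$.

**Lemma D.2.** *There is an event $\mathcal E$, whose complement has probability $O(\nu^{-p})$ for every $p$, on which the following hold for all $i$:*
$$\lambda_{\min}(D_i)\gtrsim r\rho,\qquad q_i=\frac{1+O(\delta)}r,\qquad s_i=\frac{1+O(\delta)}w,\qquad h_i=\frac{(1+O(\delta))(1+w)}{rw(w+\omega)} .$$
*The constants are uniform in $t$ and $w$.*

*Proof.* We drop the index $i$. If $t-1\le\sqrt\lambda$, then $r\rho=r^2+\lambda\lesssim\lambda\le\lambda_{\min}(D)$. Otherwise $r\rho\lesssim(t-1)^2$ and $k-\nu\gtrsim\nu(t-1)\gtrsim\sqrt\nu$, and (G3) with $s=2$ gives the eigenvalue bound.

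Next, suppose that $|w-r|\ge\delta^2r$. Put $\zeta:=\lambda+z$, $W:=D-\lambda I$, $\mu:=\nu^{-1}\operatorname{tr}G$ and $\bar\mu:=\mathrm E\mu$. By (D.1), $|\zeta|\gtrsim\delta^2|w|\rho$. Since $\rho\ge\sqrt\lambda$, $r\rho\ge\lambda$ and $\lambda\gtrsim1/\nu$,
$$\kappa^2:=\frac{|w|}{\nu^2|\zeta|^2}+\frac{|w|}{\nu|\zeta|}\lesssim\delta^{-4}\nu^{-1/2}=\delta^6 .$$
As $|\arg\zeta|\le\pi/3$, the eigenvalues $\ell$ of $W$ satisfy $\sum|\ell+\zeta|^{-1}\le2\nu|\mu|$ and $|\ell+\zeta|\ge\max(\ell,|\zeta|)$. With the gradient taken with respect to the data matrix, this gives
$$\|\nabla\mu\|^2=\frac4{\nu^3}\sum\frac\ell{|\ell+\zeta|^4}\le\frac{8|\mu|}{\nu^2|\zeta|^2},\qquad\|G\|_F^2\le\frac{2\nu|\mu|}{|\zeta|},\qquad|\operatorname{tr}WG^2|\le2\nu|\mu|.\tag{D.2}$$
Also $\mathrm E|\mu|\le2|\bar\mu|$. Gaussian integration by parts in $\mathrm E\operatorname{tr}WG$ gives
$$1-(\zeta+k/\nu-1)\bar\mu-\zeta\,\mathrm E\mu^2=-\nu^{-2}\,\mathrm E\operatorname{tr}WG^2 .$$
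Using $\zeta+t-1=w-\zeta/w$, (G1) and (D.2), we obtain
$$|1-w\bar\mu|\,|1+\zeta\bar\mu/w|\lesssim|\bar\mu|\Big(\frac1{\nu^2|\zeta|}+\frac1\nu\Big).$$
Now $|\arg(\zeta\bar\mu)|\le\pi/3$ and $|\arg w|\le\pi/6$, so $|1+\zeta\bar\mu/w|\ge|\zeta\bar\mu/w|$. Hence $|1-w\bar\mu|\lesssim\kappa^2$.

By (G1) and (D.2), both $\|w(\mu-\bar\mu)\|_p$ and $\|w(s-\mu)\|_p$ are $O(\kappa\|w\mu\|_p^{1/2})$. This implies first $\|w\mu\|_p\lesssim1$, and then $\|ws-1\|_p\lesssim\delta^3$. By Markov's inequality,
$$s=(1+O(\delta^2))/w\tag{D.3}$$
outside an event of probability $O(\nu^{-p})$ for every $p$.

Apply (D.3) at the point $(1+\delta^2)r$, where $|z|\lesssim\delta^2\lambda_{\min}(D)$. This gives $q=(1+O(\delta^2))/r$. If $|w-r|\ge\delta r$, then $|1/r-1/w|\gtrsim\delta/r$, and the claim for $h$ follows from $h=(q-s)/z$. If $|w-r|<\delta r$, then $|z|\lesssim\delta\lambda_{\min}(D)$. In that case $s$, $h$ and their claimed approximations differ by factors $1+O(\delta)$ from their values at $(1+\delta)r$, where the claims have been proved. ∎

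*Proof of Proposition 3.5.* Let $a:=(\chi+\sum_jq_j)^{-1}$ and $p_i:=\tilde\theta_i^\top G_i\varphi_i$. A superscript $+$ denotes the value at sample $k+1$, for the same $z$. Then
$$\tilde\theta_i^+=\tilde\theta_i+\frac{a\varepsilon}\nu D_i^{-1}\varphi_i,\qquad G_i^+=G_i-\frac{G_i\varphi_i\varphi_i^\top G_i}{\nu(1+s_i)} .\tag{D.4}$$
Using $D_iG_i=I-zG_i$ and $zh_i=q_i-s_i$, we find the exact identity
$$\nu\big(\tilde\theta_i^{+\top}D_i^+G_i^+\tilde\theta_i^+-\tilde\theta_i^\top D_iG_i\tilde\theta_i\big)=\frac{zp_i^2+2a(1+q_i)\varepsilon p_i+a^2(1+q_i)h_i\varepsilon^2}{1+s_i}.\tag{D.5}$$

Always, $\|G_i\|\le1/\lambda$, $|1+s_i|\ge1$ and $a\le1/\chi$. By Lemmas D.1 and D.2 and Hölder's inequality, the complement of $\mathcal E$ contributes $O(\nu^{-p})$, for every $p$, to each expectation below.

Put $B:=(|w|\,|w+\omega|)^{-1}$. By (D.1), $|z|B\lesssim1$, and the eigenvalue bound of Lemma D.2 implies $\|G_i\|,\|G_i^+\|\lesssim B$. That bound depends only on the past, so $\mathrm E[|p_i|^2;\mathcal E]\lesssim B^2J(k/\nu)$.

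On $\mathcal E$, the three coefficients in (D.5) equal
$$\frac{zw}{1+w},\qquad\frac{2bw}{1+w},\qquad\frac\beta{m(w+\omega)},$$
up to factors $1+O(\delta)$. Given the past, the means of $p_i^2$, $\varepsilon p_i$ and $\varepsilon^2$ are $\tilde\theta_i^\top G_i^2\tilde\theta_i$, $-\tilde\theta_i^\top G_i\tilde\theta_i$ and $\sigma_v^2+\|\tilde\theta\|^2$. Let $H_j:=\mathrm E\sum_i\tilde\theta_i^\top G_i^j\tilde\theta_i$ for $j=1,2$, interpolated in time like $H$. Taking expectations in (D.5) gives
$$\partial_tH=\frac w{1+w}(zH_2-2bH_1)+\beta\frac{\sigma_v^2+J}{w+\omega}+O\Big(\frac{\delta(1+J)}{|w+\omega|}\Big),\tag{D.6}$$
with $H_1$, $H_2$ and $J$ evaluated at $k/\nu$.

These three functions may instead be evaluated at $t$. Indeed, (D.4) and $\|G_i\varphi_i\|^2\le2\nu\|G_i\|\,|s_i|$ give, on $\mathcal E$,
$$\|\tilde\theta_i^+-\tilde\theta_i\|^2\lesssim\frac{\varepsilon^2}{\nu\rho}\lesssim\delta^2\varepsilon^2,\qquad\|(G_i^+-G_i)\tilde\theta_i\|^2\lesssim\frac{|p_i|^2}{\nu\rho}\lesssim\delta^2|p_i|^2 .$$
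In one step, $J$ therefore changes by $O(\delta(1+J))$ and $H_j$ by $O(\delta B^j(1+J))$. Both changes are absorbed in the error term of (D.6).

Finally,
$$\partial_zH=zH_2-H_1,\qquad\partial_tz=-\frac w{1+w},\qquad\frac{J-V}{T-t}=\frac{wH_1}{1+w}.$$
The chain rule now turns (D.6) into (7). The last identity shows that the singularity at $w=r$ is removable, so $R(t,\cdot)$ is analytic near $\Omega_t$. ∎
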